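# Two-stage distributionally robust noncooperative games under general distributions: Sharp conditions on the ambiguity sets for the existence of Nash equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study convex two-stage distributionally robust games with compact strategy sets and uniformly integrable costs. The scenarios may form a continuum, the data need only be measurable in the scenario, and the second stage may have many equilibria. Hori and Yamashita stated that an equilibrium exists when the data are continuous and the ambiguity sets are weakly compact. We show that this fails for every Wasserstein ball of finite order and positive radius on an infinite compact scenario set, and we give conditions that are necessary and sufficient over the above class of games. (i) An ambiguity set guarantees approximate equilibria with an exact second stage if and only if it is uniformly countably additive. (ii) For sets of densities defined by finitely many divergence-type constraints, the same condition characterizes the guarantee of exact equilibria. This covers all Kullback–Leibler balls. (iii) A spectral risk measure with an atomless reference distribution guarantees exact equilibria if and only if its spectrum takes countably many values outside a null set. For continuous data on a compact scenario set, one payoff-irrelevant coordinate restores existence for Wasserstein balls. The results are applied to Cournot–Nash competition.

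**Keywords** — Two-stage distributionally robust Nash games; Existence of equilibria; Purification; Spectral risk measure; Cournot–Nash competition

**Mathematics Subject Classification 2020** — 91A15 · 91A10 · 90C17

## 1 Introduction

In a two-stage noncooperative game under uncertainty, each player commits to a first decision, observes a random scenario, and then takes a recourse decision. Capacity investment followed by production is the standard example. If the distribution of the scenario is unknown, a player may evaluate the recourse cost under the worst member of an *ambiguity set* of distributions. The first question about such a game is whether it has a Nash equilibrium.

For one-stage games, existence was established by Liu et al. [18], and Sun et al. [24] studied the corresponding variational inequality. Recent work treats data-driven and Bayesian games with risk measures [12, 25]. Two-stage games raise a further difficulty. Recourse strategies are functions of the scenario, and when the second stage has several equilibria, these functions need not lie in any compact family. Chen et al. [7] assume that the second-stage solution is unique. Pang et al. [21] work with linear-quadratic recourse, Li et al. [16] with linear decision rules, and Chen et al. [8] with linear complementarity problems and ex-post equilibria.

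The closest work is that of Hori and Yamashita [14], who formulated the general nonlinear game and defined its *two-stage distributionally robust Nash equilibrium* (TSDRNE). Their Theorem 2.6 asserts existence under convexity, continuity, and weak compactness of the ambiguity sets. Its proof solves the two stages one after the other, although the first-stage cost depends on the rivals' recourse strategies. With finitely many scenarios, a simultaneous fixed-point argument repairs this. With infinitely many, we show that the assertion is false. The same authors list continuous distributions and the convergence of discrete approximations as remaining challenges.

Our aim is to find out which ambiguity sets ensure existence when the second-stage game is not assumed to be monotone or to have a unique equilibrium. The following results hold for convex games with compact strategy sets, uniformly integrable costs, and data measurable in the scenario (Assumption 2.2).

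- We prove that approximate equilibria exist for all *monotone continuous* (uniformly countably additive) ambiguity sets. Exact equilibria exist for three classes of such sets, which include Kullback–Leibler (KL) balls and conditional value-at-risk around arbitrary distributions. For these classes, every cluster point of the first-stage equilibria of discretized games extends to an exact equilibrium (Theorem 2.12).
- We show that these conditions are sharp in the sense of Table 1 (Theorem 3.4). The counterexample for Wasserstein balls satisfies every hypothesis of [14, Theorem 2.6].
- For continuous data on a compact scenario set, we prove exact existence for Wasserstein balls and strictly feasible moment sets when one coordinate of the scenario ranges over an interval and does not enter the data (Theorem 2.12-(c)).

Table 1: Does every game satisfying Assumption 2.2 have an equilibrium? (See Definition 2.3.)

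| Ambiguity set | Approximate | Exact |
|---|---|---|
| Arbitrary | iff monotone continuous | only if monotone continuous |
| Divergence set | iff monotone continuous | iff monotone continuous |
| Spectral set | yes | iff the spectrum is flat |
| Slater set (Wasserstein, moment) on an infinite compact set | no | no |

We first relax the recourse strategies and then purify them, as is classical for Bayesian games [20, 2]. The main task is to preserve each player's worst-case distribution during purification. The contrast between countable and uncountable spectra parallels the one between countable and uncountable action sets in games with private information [15]. Restoring existence through a payoff-irrelevant signal is an idea known from dynamic games [13].

Section 2 describes the model and proves the existence theorem. Section 3 proves necessity, Section 4 treats Cournot–Nash competition, and Section 5 concludes.

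**Notations:** We write $x=(x_j,x_{-j})$ to single out player $j$, and $[a]_+:=\max(a,0)$. The indicator of $A$ is $1_A$, and $z\nu$ is the measure with density $z$ with respect to $\nu$. Functions of the scenario are Borel. The theorems of Berge, Kakutani, Krein–Milman, and Lyapunov, and the measurable selection theorems, are used as in [1].

## 2 Two-stage distributionally robust games and the existence of Nash equilibrium

### 2.1 Model and definition of equilibrium

Let $\Xi\subset\mathbb R^d$ be a nonempty Borel set. Player $j\in\{1,\dots,N\}$ has the following data:

- a first-stage strategy set $X_j\subset\mathbb R^{n_j}$ and cost $\theta_j\colon X\to\mathbb R$, where $X:=\prod_jX_j$;
- second-stage strategy sets $Y_j(x_j,\xi)$ contained in a closed convex set $V_j\subset\mathbb R^{m_j}$, and a cost $\gamma_j\colon V\times X\times\Xi\to\mathbb R$, where $V:=\prod_jV_j$;
- a nonempty set $\mathscr P_j$ of probability measures on $\Xi$, with $\rho_j(f):=\sup_{P\in\mathscr P_j}\mathbb E_P[f]$.

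Put $Y(x,\xi):=\prod_jY_j(x_j,\xi)$ and
$$
Q_j(x,y_{-j},\xi):=\min_{y_j\in Y_j(x_j,\xi)}\gamma_j(y_j,y_{-j},x,\xi),\qquad q_j(x,y,\xi):=\theta_j(x)+Q_j(x,y_{-j},\xi).
$$
Let $\mathrm{NE}(x,\xi)$ be the set of $y\in Y(x,\xi)$ with $\gamma_j(y,x,\xi)=Q_j(x,y_{-j},\xi)$ for all $j$. For a function $y\colon\Xi\to V$, the worst-case cost of player $j$ is
$$
\Theta_j(x,y):=\rho_j\big(q_j(x,y(\cdot),\cdot)\big).
$$

**Definition 2.1.** *Let $\varepsilon\ge0$. A point $x^*\in X$ and a Borel function $y^*$ form an $\varepsilon$-TSDRNE if $y^*(\xi)\in\mathrm{NE}(x^*,\xi)$ for all $\xi\in\Xi$ and, for all $j$,*
$$
\Theta_j(x^*,y^*)\le\Theta_j(u,x^*_{-j},y^*)+\varepsilon\qquad\forall u\in X_j. \tag{1}
$$
*A TSDRNE is a $0$-TSDRNE.*

For $\varepsilon=0$, this is [14, Definition 2.1] with the dependence of $Q_j$ on $y_{-j}$ displayed. The same $y^*$ appears in both stages, as it does in the equilibrium system (32)–(35) of [14].

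**Assumption 2.2.** *The following hold for all $j$:*

(a) *$X_j$ is nonempty, compact, and convex, and $\theta_j$ is continuous and is convex in $x_j$;*

(b) *$\gamma_j$ is Borel in $\xi$, continuous in $(y,x)$, and convex in $(y_j,x_j)$;*

(c) *$Y_j$ has nonempty compact values, it is Borel in $\xi$ and continuous in $x_j$ for the Hausdorff metric, and $Y_j(\cdot,\xi)$ has a convex graph;*

(d) *for a function $b\colon\Xi\to[1,\infty)$ common to all players, $|\theta_j(x)|+|\gamma_j(y,x,\xi)|\le b(\xi)$ whenever $y\in Y(x,\xi)$, and $\rho_j([b-M]_+)\to0$ as $M\to\infty$.*

We call the game *continuous* if $\Xi$ is compact and all $\gamma_j$ and $Y_j$ are jointly continuous. Then (d) holds with a constant $b$. Convexity of the graph in (c) is not listed in [14, Assumption 2.2], but it is used in Lemma 2.3 there and holds for the constraints of Remark 2.1 there.

### 2.2 Ambiguity sets

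In this subsection we drop the index $j$, and $b$ is as in Assumption 2.2-(d).

**Definition 2.3.**

(a) *$\mathscr P$ is* monotone continuous *[6] if $\rho(1_{A_k})\to0$ whenever $A_k\downarrow\emptyset$.*

(b) *A* divergence set *is a nonempty set of the form*
$$
\Big\{z\nu:\ z\ge0,\ \int z\,d\nu=1,\ \int\varphi_i(\xi,z(\xi))\,d\nu\le r_i,\ i=1,\dots,I\Big\},
$$
*where $\nu$ is a probability measure, $r_i\in\mathbb R$, and each $\varphi_i\colon\Xi\times\mathbb R_+\to[0,\infty]$ is Borel and is convex and lower semicontinuous in its second argument.*

(c) *Let $\nu$ be an atomless probability measure, and let $\sigma\colon(0,1)\to\mathbb R_+$ be nondecreasing with integral one. The* spectral set *with spectrum $\sigma$ is the convex hull of the measures $z\nu$ such that $z$ has under $\nu$ the law that $\sigma$ has under Lebesgue measure. The spectrum is* flat *if it takes at most countably many values outside a null set.*

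(d) *For compact $\Xi$, a* Slater set *is a set $\{P:D(P)\le0\}$, where $D$ is a real-valued, convex, weakly continuous function of $P$ and $D(P_0)<0$ for some $P_0$.*

(e) *$\mathscr P$ is* admissible *if it is of one of three types: a monotone continuous set whose members are all carried by one countable set, a monotone continuous divergence set, or a spectral set with a flat spectrum.*

By the de la Vallée Poussin criterion, a divergence set is monotone continuous if some $\varphi_i$ is independent of $\xi$ and satisfies $\varphi_i(z)/z\to\infty$. Hence singletons, KL balls, Pearson $\chi^2$ balls, and the sets that define conditional value-at-risk are admissible for every $\nu$. So is every ambiguity set on a finite $\Xi$.

Slater sets include Wasserstein balls of order $p\in[1,\infty)$ and radius $r>0$, for which $D=W_p^p(\cdot,\nu)-r^p$. They also include the set of all distributions and sets given by finitely many strictly feasible continuous moment inequalities.

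For a spectral set, the Hardy–Littlewood inequality [11] gives
$$
\rho(f)=\int_0^1\sigma(s)F_f^{-1}(s)\,ds=\max\mathbb E[ZF]. \tag{2}
$$
Here $F_f$ is the distribution function of $f$ under $\nu$. The maximum is over all couplings of $Z$, distributed as $\sigma$, and $F$, distributed as $f$. Every comonotone coupling attains it. Thus $\rho$ is the usual spectral risk measure, and spectral sets are monotone continuous. Closing the set in total variation does not change $\rho$ on functions dominated by $b$.

**Lemma 2.4.** *Let $\mathscr P$ be monotone continuous.*

(a) *If $0\le\Delta_k\le Cb$ and $\Delta_k\to0$ pointwise, then $\rho(\Delta_k)\to0$.*

(b) *If all $P\in\mathscr P$ are absolutely continuous with respect to a probability measure $\nu$, then the functions $b\,dP/d\nu$ are uniformly $\nu$-integrable.*

*Proof.* For $\delta>0$, the sets $A_k:=\bigcup_{i\ge k}\{\Delta_i>\delta\}$ decrease to $\emptyset$, and
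$$
\Delta_k\le\delta+CM1_{A_k}+C[b-M]_+.
$$
Apply $\rho$, and let $k\to\infty$, $M\to\infty$, and $\delta\to0$ in this order. This proves (a).

The functions in (b) have integrals at most $\rho(b)<\infty$. If (b) failed, there would be sets $B_k$ with $\nu(B_k)\le2^{-k}$ and $\inf_k\rho(b1_{B_k})>0$. After removing the null set $\limsup_kB_k$, this contradicts (a). □

The next lemma is a form of the familiar divergence duality [4]. We use facial reduction [5] to avoid a constraint qualification.

**Lemma 2.5.** *Let $\mathscr P$ be a divergence set and $r:=(1,r_1,\dots,r_I)$. There are a compact set $\Lambda\subset\mathbb R^{I+1}$ and functions $z_l\colon\Xi\to\mathbb R_+$ and $\eta_l\colon\Xi\to\mathbb R^{I+1}$, $l\in\mathbb N$, with $bz_l$ and $\eta_l$ $\nu$-integrable, such that the functions*
$$
\psi_L(\xi,\lambda,a):=\max_{l\le L}\{az_l(\xi)+\lambda^\top(r-\eta_l(\xi))\},\qquad\psi:=\sup_L\psi_L
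$$
*satisfy*
$$
\rho(f)=\min_{\lambda\in\Lambda}\int\psi(\xi,\lambda,f(\xi))\,d\nu\qquad\text{whenever }|f|\le b. \tag{3}
$$

*Proof.* Let $\mathcal D_0$ consist of the pairs $(z,\eta)\in L^1(b\nu)\times L^1(\nu)^{I+1}$ with $z\ge0$, $\eta^0=z$, and $\eta^i\ge\varphi_i(\cdot,z)$ for $i\ge1$. Call such a pair feasible if $\int\eta\,d\nu=r$. The densities of members of $\mathscr P$ are exactly the first components of feasible pairs.

The set $\mathcal D_0$ is convex and decomposable: a pair that agrees with one member on a Borel set and with another on its complement is again a member. Among the convex decomposable subsets of $\mathcal D_0$ that contain all feasible pairs, choose $\mathcal D$ so that the convex set
$$
R:=\Big\{\int\eta\,d\nu:(z,\eta)\in\mathcal D\Big\}
$$
has the smallest dimension.

Then $r$ lies in the relative interior of $R$. Otherwise, some linear function $c^\top(\cdot)$ that is not constant on $R$ is maximized over $R$ at $r$. The pairs in $\mathcal D$ that maximize $\int c^\top\eta\,d\nu$ form a convex set containing all feasible pairs. This set is decomposable, because the values at two complementary splicings of maximizers add up to twice the maximum. It yields a smaller dimension, which is a contradiction.

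Fix $|f|\le b$. For $r'\in R$, let $v(r')$ be the supremum of $\int zf\,d\nu$ over the pairs in $\mathcal D$ with $\int\eta\,d\nu=r'$. The function $v$ is concave, never equals $-\infty$, and has the finite value $\rho(f)$ at the relative interior point $r$. Hence it is finite and has a supergradient $\lambda_f$ at $r$ that is parallel to the affine hull of $R$. Consequently,
$$
\sup_{(z,\eta)\in\mathcal D}\int\{zf+\lambda^\top(r-\eta)\}\,d\nu\ \ge\ \rho(f) \tag{4}
$$
for all $\lambda$, with equality at $\lambda_f$.

Choose finitely many pairs $(\hat z_s,\hat\eta_s)\in\mathcal D$ such that the convex hull of the points $\hat r_s:=\int\hat\eta_s\,d\nu$ is a relative neighborhood of $r$. Then $\lambda_f^\top(\hat r_s-r)\ge-\int b\hat z_s\,d\nu-\rho(b)$ for every $s$. This confines all the $\lambda_f$ to one compact set $\Lambda$.

Finally, let $(z_l,\eta_l)$ be a dense sequence in the separable metric space $\mathcal D$. By density, the supremum in (4) is at most $\int\psi(\xi,\lambda,f)\,d\nu$. By decomposability, it is at least $\int\psi_L(\xi,\lambda,f)\,d\nu$ for each $L$. Monotone convergence gives (3). □

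The following property of Slater sets is related to the robustness of worst-case guarantees studied by Ball and Kattwinkel [3].

**Lemma 2.6.** *Let $\mathscr P$ be a Slater set and $B,\varepsilon>0$. There is $\delta>0$ such that $|\rho(f)-\rho(g)|\le\varepsilon$ whenever $|f|,|g|\le B$ and the graphs of $f$ and $g$ have Hausdorff distance less than $\delta$.*

*Proof.* Fix $\alpha\in(0,1)$ with $4\alpha B\le\varepsilon$. Take a finite $\delta$-net $(\xi_i,g(\xi_i))$ of the graph of $g$. Let $T\xi$ be the first $\xi_i$ whose net point is within $2\delta$ of $(\xi,f(\xi))$.

For $P\in\mathscr P$, the image $T_\#P$ is within $W_1$-distance $2\delta$ of $P$. Since $D$ is convex and uniformly continuous, $P':=(1-\alpha)T_\#P+\alpha P_0$ belongs to $\mathscr P$ once $\delta$ is small, independently of $P$, $f$, and $g$. Thus
$$
\mathbb E_P[f]\le\mathbb E_{T_\#P}[g]+2\delta\le\mathbb E_{P'}[g]+2\alpha B+2\delta\le\rho(g)+\varepsilon
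$$
if also $4\delta\le\varepsilon$. Now exchange $f$ and $g$. □

### 2.3 Existence of two-stage Nash equilibrium

Assumption 2.2 is in force throughout this subsection. Let $\tau(\xi):=(\gamma_j(\cdot,\cdot,\xi),Y_j(\cdot,\xi))_{j=1}^N$ denote the second-stage data, with the topology of uniform convergence on compact sets. This topology is separable and has a metric $d_0\le1$. The map $\tau$ is Borel because its point evaluations are.

By Berge's theorem, $q_j$ is a continuous function of $(x,y,\tau(\xi))$, and $\mathrm{NE}$ has a closed graph as a correspondence of $(x,\tau(\xi))$. Moreover, $q_j$ is convex in $x_j$, because $Q_j$ is a partial minimum of a convex function over a convex graph.

A *discretization* is a sequence of Borel maps $\pi_k\colon\Xi\to\Xi$ with finite ranges such that $\tau(\pi_k\xi)\to\tau(\xi)$ for every $\xi$ and $b\circ\pi_k\le Cb$ for some constant $C$. A *discrete equilibrium* $(x^k,y^k)$ is a TSDRNE of the game with data $\tau\circ\pi_k$ in which $y^k(\xi)$ depends only on $\pi_k\xi$.

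**Lemma 2.7.** *A discretization exists, and every discretization has a discrete equilibrium for each $k$.*

*Proof.* Let $\xi_1,\xi_2,\dots$ be dense for the pseudometric $d_0(\tau(\xi),\tau(\xi'))+|b(\xi)-b(\xi')|$. Let $\pi_k\xi$ be the first nearest point to $\xi$ among $\xi_1,\dots,\xi_k$. Then $b(\pi_k\xi)\le2b(\xi)+b(\xi_1)+1$, so this is a discretization.

Given any $\pi_k$ with finite range $S$, choose a compact convex set $B\subset V$ containing $Y(x,\xi)$ for all $x\in X$ and $\xi\in S$. To a point of $X\times B^S$, assign simultaneously the minimizers of each player's worst-case cost over $X_j$ and the minimizers of each $\gamma_j(\cdot,y_{-j}(\xi),x,\xi)$ over $Y_j(x_j,\xi)$, $\xi\in S$. All these objectives are continuous and are convex in the minimized variable. By Berge's and Kakutani's theorems the correspondence has a fixed point, which is a discrete equilibrium. □

Now fix discrete equilibria with $x^k\to x^*$, passing to a subsequence if necessary. For each $\xi$, the sequence $y^k(\xi)$ is bounded. Its set $\Gamma(\xi)$ of cluster points is a nonempty compact subset of $\mathrm{NE}(x^*,\xi)$. The correspondence $\Gamma$ is measurable, because $\operatorname{dist}(y,\Gamma(\xi))=\liminf_k|y-y^k(\xi)|$. Let $\tilde y^k(\xi)$ be a Borel choice of a point of $\Gamma(\xi)$ nearest to $y^k(\xi)$. Then $y^k-\tilde y^k\to0$ pointwise.

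**Lemma 2.8.** *If $\mathscr P_j$ is monotone continuous, then*
$$
\Theta_j(x^*,\tilde y^k)-\inf_{u\in X_j}\Theta_j(u,x^*_{-j},\tilde y^k)\to0.
$$

*Proof.* Put
$$
\begin{aligned}
\Delta_k(\xi):={}&|q_j(x^k,y^k(\xi),\pi_k\xi)-q_j(x^*,\tilde y^k(\xi),\xi)|\\
&+\max_{u\in X_j}|q_j(u,x^k_{-j},y^k(\xi),\pi_k\xi)-q_j(u,x^*_{-j},\tilde y^k(\xi),\xi)|.
\end{aligned}
$$
Then $\Delta_k\le2(C+1)b$. Also $\Delta_k\to0$ pointwise, since $q_j$ is uniformly continuous on compact sets of triples $(x,y,\tau)$. Because $(x^k,y^k)$ is a discrete equilibrium, the difference in the statement is at most $2\rho_j(\Delta_k)$. Apply Lemma 2.4-(a). □

The functions $\tilde y^k$ may oscillate and need not have a convergent subsequence. To pass to the limit, we use two known results. Below, $W$ is a closed subset of a Euclidean space and $\mu$ is a probability measure on $\Xi$.

**Proposition 2.9.**

(a) (Compactness of Young measures [2].) *Let $\kappa^k$ be probability measures on $\Xi\times W$ with first marginal $\mu$ and tight second marginals. There are a subsequence and a probability measure $\kappa$ with first marginal $\mu$ such that the following hold for Borel $h$. If $h\colon\Xi\times W\to[0,\infty]$ is lower semicontinuous in $w$, then $\int h\,d\kappa\le\liminf_k\int h\,d\kappa^k$. If $h$ is real-valued and continuous in $w$, and $\sup_k\int_{\{|h|>M\}}|h|\,d\kappa^k\to0$ as $M\to\infty$, then $\int h\,d\kappa^k\to\int h\,d\kappa$.*

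(b) (Subgradients of expectations [23, Theorem 7.47], applied in the affine hull of $U$.) *Let $U$ be a compact convex subset of a Euclidean space, and let $h(u)$ be a random continuous convex function on $U$ with $\mathbb E[\max_U|h|]<\infty$. If $u^*$ minimizes $\mathbb E[h(u)]$ over $U$, there is an integrable random vector $g$ with $\mathbb E[g]=0$ such that, almost surely, $h(u)\ge h(u^*)+g^\top(u-u^*)$ for all $u\in U$.*

We also need a version of the Dvoretzky–Wald–Wolfowitz purification theorem with countably many cells. The countable version is due to Edwards [9]. We prove the form we need by the extreme-point method of Lindenstrauss [17].

**Lemma 2.10.** *Let $\kappa$ be a probability measure on $\Xi\times W$ with first marginal $\mu$, whose conditional law $\kappa_\xi$ is a point mass at every atom $\xi$ of $\mu$. Let $C_1,C_2,\dots$ be disjoint Borel sets with $\kappa(\bigcup_iC_i)=1$, and let $h$ be a $\kappa$-integrable Borel map from $\bigcup_iC_i$ to a Euclidean space. Then there is a Borel map $w\colon\Xi\to W$, with $\kappa_\xi=\delta_{w(\xi)}$ at the atoms, such that the law $\kappa^*$ of $(\xi,w(\xi))$ under $\mu$ is carried by $\bigcup_iC_i$, makes $h$ integrable, and satisfies*
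$$
\int_{C_i}h\,d\kappa^*=\int_{C_i}h\,d\kappa\qquad\forall i.
$$

*Proof.* The values at the atoms are prescribed, so we may assume that $\mu$ is atomless. Append the components $1$ and $|h|$ to $h$, and subdivide the cells so that $h$ is bounded on each. It suffices to treat these data.

Let $p_i(\xi)$ be the $\kappa_\xi$-measure of the section of $C_i$ at $\xi$. Where $p_i>0$, let $\kappa^i_\xi$ be $\kappa_\xi$ conditioned on this section, and let $\bar h_i(\xi):=\int h(\xi,\cdot)\,d\kappa^i_\xi$. Put $\bar h_i:=0$ elsewhere. Consider the sequences $(\alpha_i)$ in $L^\infty(\mu)$ satisfying
$$
\alpha_i\ge0,\qquad\sum_i\alpha_i\le1,\qquad\alpha_i=0\text{ on }\{p_i=0\},\qquad\int\alpha_i\bar h_i\,d\mu=\int p_i\bar h_i\,d\mu.
$$
They form a convex set that contains $(p_i)$ and is compact in the product of the weak* topologies. The component $1$ of $h$ forces $\sum_i\alpha_i=1$ almost everywhere.

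Take an extreme point. If it does not consist of indicators, then $\alpha_i,\alpha_l\ge\delta>0$ on a set $B$ of positive measure for some $i\ne l$. Since $L^\infty(B)$ is infinite-dimensional, it contains $e\ne0$ with $|e|\le\delta$ and $\int e\bar h_i\,d\mu=\int e\bar h_l\,d\mu=0$. The perturbations $(\alpha_i\pm e,\alpha_l\mp e)$ contradict extremality. Hence $\alpha_i=1_{A_i}$ for disjoint sets $A_i\subset\{p_i>0\}$ that cover almost all of $\Xi$.

Fix $i$, and represent $\kappa^i_\xi$ as the law of $\omega(\xi,s)$, with $\omega$ Borel and $s$ uniform on $[0,1]$. For $s$ in a set $T$ of full measure, $(\xi,\omega(\xi,s))\in C_i$ for almost every $\xi\in A_i$. The vectors
$$
G(s):=\int_{A_i}h(\xi,\omega(\xi,s))\,d\mu,\qquad s\in T,
$$
have mean $\int_{C_i}h\,d\kappa$. The mean of a finite-dimensional random vector lies in the convex hull of its values. This mean is therefore a finite convex combination $\sum_lc_lG(s_l)$ with $s_l\in T$. By Lyapunov's theorem, $A_i$ has a partition $(B_l)$ with $\int_{B_l}h(\xi,\omega(\xi,s_l))\,d\mu=c_lG(s_l)$. Put $w:=\omega(\cdot,s_l)$ on $B_l$. □

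**Proposition 2.11.** *There is a Borel selection $y^*$ of $\Gamma$ such that (1) holds with $\varepsilon=0$ for every player whose ambiguity set is admissible.*

*Proof.* Let $J$ be the set of these players. We may assume that $J\ne\emptyset$, and below $j$ ranges over $J$. Taking convex hulls, we may also assume that each $\mathscr P_j$ is convex. Let $\nu_j$ be its reference measure. For a set of the countable type, let $\nu_j$ be a probability measure on the countable carrier that charges every point of it. Let $\mu$ be the average of the $\nu_j$, and let $\ell_j:=d\nu_j/d\mu\in[0,N]$.

We abbreviate $q_j(u,x^*_{-j},y,\xi)$ to $q_j(u)$ and put $f_j:=q_j(x_j^*)$. Both are functions of $(\xi,y)$, bounded by $b$ on the graph of $\Gamma$. Along a subsequence, $v_j^k:=\Theta_j(x^*,\tilde y^k)$ converges to a finite limit $v_j$.

*Step 1: a joint limit of strategies and densities.* The expected cost is continuous and convex in $u$ on the compact set $X_j$, and it is affine in $P$. The minimum over $u$ and the supremum over $P$ therefore commute [10]. By Lemma 2.8, there are $\varepsilon_k\to0$ and $z_j^k\nu_j\in\mathscr P_j$ such that
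$$
\int z_j^k\,q_j(u,x^*_{-j},\tilde y^k(\xi),\xi)\,d\nu_j\ge v_j^k-\varepsilon_k\qquad\forall u\in X_j. \tag{5}
$$
At $u=x_j^*$, the left side is at most $v_j^k$.

For a spectral set, $z_j^k$ is a finite convex combination of densities distributed as $\sigma_j$. We replace it by one of these densities, drawn independently of $\xi$ with the weights of the combination. This leaves the expectation in (5) unchanged. All densities of player $j$ are set to zero on $\{\ell_j=0\}$.

Let $\kappa^k$ be the law of $(\xi,\tilde y^k(\xi),z^k(\xi))$ when $\xi$ has law $\mu$. It is a measure on $\Xi\times W$ with $W:=V\times\mathbb R_+^J$. Put $\kappa^k_j:=\ell_j\kappa^k$. The second marginals are tight, because $\tilde y^k(\xi)$ lies in the compact set $\Gamma(\xi)$ and
$$
\kappa^k(z_j>M^2)\le\mu(0<\ell_j<1/M)+1/M.
$$
Let $\kappa$ be a limit given by Proposition 2.9-(a), and put $\kappa_j:=\ell_j\kappa$.

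Testing with $\operatorname{dist}(y,\Gamma(\xi))$ shows that $y\in\Gamma(\xi)$ holds $\kappa$-almost surely. At an atom $\xi$ of $\mu$, we have $\ell_j(\xi)=0$ for every spectral player. Hence the $\kappa^k_\xi$ are point masses, and they converge weakly to $\kappa_\xi$. Thus $(\tilde y^k(\xi),z^k(\xi))$ converges, and $\kappa_\xi$ is the point mass at its limit.

Lemma 2.4-(b) allows us to pass to the limit in (5). We obtain $\int bz_j\,d\kappa_j<\infty$ and
$$
\int z_jq_j(u)\,d\kappa_j\ \ge\ v_j=\int z_jf_j\,d\kappa_j\qquad\forall u\in X_j.
$$
By Proposition 2.9-(b), there is a Borel function $g_j$ on $\Xi\times W$ with $\int g_j\,d\kappa_j=0$ such that, $\kappa_j$-almost surely,
$$
z_jq_j(u)\ge z_jf_j+g_j^\top(u-x_j^*)\qquad\forall u\in X_j. \tag{6}
$$

*Step 2: conditions that identify the worst case.* Suppose that $\mathscr P_j$ is a divergence set, and use the notation of Lemma 2.5 for it. Let $\lambda^k$ attain (3) for the function $\xi\mapsto f_j(\xi,\tilde y^k(\xi))$, and pass to a subsequence with $\lambda^k\to\lambda$. For each $L$, we have $\int\psi_L(\xi,\lambda^k,f_j)\,d\kappa_j^k\le v_j^k$.

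The function $\psi_L$ is Lipschitz in $\lambda$ with a $\nu_j$-integrable constant. Moreover, $\psi_L(\xi,\lambda,f_j)$ is continuous in $y$ and is dominated on the graph of $\Gamma$ by a $\nu_j$-integrable function of $\xi$. Letting $k\to\infty$ and then $L\to\infty$ gives the first of the relations
$$
\int\psi(\xi,\lambda,f_j)\,d\kappa_j\le v_j,\qquad\int z_j\,d\kappa_j=1,\qquad\int\varphi_i(\xi,z_j)\,d\kappa_j\le r_i. \tag{7}
$$
The other two follow from Proposition 2.9-(a). All these integrands are $\kappa_j$-integrable, since $\psi\ge\psi_1$ and $\varphi_i\ge0$.

Suppose next that $\mathscr P_j$ is spectral. The laws of $(f_j,z_j)$ under $\kappa_j^k$ converge weakly to its law under $\kappa_j$. In particular, $z_j$ is distributed as $\sigma_j$ under $\kappa_j$. We claim that the support $S_j\subset\mathbb R^2$ of the limit law is comonotone.

If it is not, there are $\delta>0$ and open sets $O,O'$ such that $(a'-a)(c-c')\ge\delta$ for all $(a,c)\in O$ and $(a',c')\in O'$, and such that both sets have mass at least $\delta$ for all large $k$. Take mass $\delta$ from each set, pair these masses, and exchange their second coordinates. The marginals are unchanged, and the expected product increases by at least $\delta^2$. By (5), it is then at least $v_j^k-\varepsilon_k+\delta^2$, which exceeds $v_j^k$ for large $k$. This contradicts (2).

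*Step 3: purification.* Choose a Borel set of full $\kappa$-measure on which $y\in\Gamma(\xi)$ and on which the following hold for each $j$ with $\ell_j(\xi)>0$:

- inequality (6) is valid;
- for a divergence set, the integrands in (7) are finite;
- for a spectral set, $(f_j,z_j)\in S_j$ and $z_j$ lies in a fixed countable set.

The last requirement is where flatness is used. Partition this Borel set according to the values of $z_j1_{\{\ell_j>0\}}$ for the spectral players. Let $h$ list the functions $\ell_j$, $\ell_jz_jf_j$, and $\ell_jg_j$ for all $j$, together with $\ell_j$ times each integrand in (7), where $0\cdot\infty=0$. Lemma 2.10 gives a map $w=(y^*,z^*)$. After a change on a $\mu$-null set, $y^*(\xi)\in\Gamma(\xi)$ for every $\xi$.

We claim that, for each $j$,
$$
\int z_j^*f\,d\nu_j\le\rho_j(f)\ \text{ whenever }|f|\le b,\qquad\text{and}\qquad\Theta_j(x^*,y^*)\le v_j. \tag{8}
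$$

- For a divergence set, the integrals in (7) are preserved. Hence $z_j^*\nu_j\in\mathscr P_j$, and (3) gives the second assertion.
- For a spectral set, the integral of $\ell_j$ over each cell is preserved, so $z_j^*$ is distributed as $\sigma_j$ under $\nu_j$. It is also comonotone with $f_j(\cdot,y^*(\cdot))$. By (2), $\Theta_j(x^*,y^*)=\int z_jf_j\,d\kappa_j=v_j$.
- For a set of the countable type, $(\tilde y^k,z_j^k)\to(y^*,z_j^*)$ at every point of the carrier. The first assertion follows from Lemma 2.4-(b) and Vitali's theorem, and the second from Lemma 2.4-(a).

Now evaluate (6) at $w(\xi)$ and integrate against $\nu_j$. The integrals of $z_jf_j$ and $g_j$ are still $v_j$ and $0$. By (8), for every $u\in X_j$,
$$
\Theta_j(u,x^*_{-j},y^*)\ge\int z_j^*\,q_j(u,x^*_{-j},y^*(\xi),\xi)\,d\nu_j\ge v_j\ge\Theta_j(x^*,y^*).\qquad\square
$$

We can now prove the main theorem. Different players may use different types of ambiguity sets and different reference measures.

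**Theorem 2.12.** *Suppose that Assumption 2.2 holds.*

(a) *If every $\mathscr P_j$ is monotone continuous, then an $\varepsilon$-TSDRNE exists for every $\varepsilon>0$, with a first-stage decision that does not depend on $\varepsilon$.*

(b) *If every $\mathscr P_j$ is admissible, then a TSDRNE exists. More precisely, let $(x^k,y^k)$ be discrete equilibria for any discretization. For each cluster point $x^*$ of $x^k$, there is a TSDRNE $(x^*,y^*)$ such that $y^*(\xi)$ is a cluster point of $y^k(\xi)$ for every $\xi$.*

(c) *Suppose that the game is continuous, that $\Xi=\Xi'\times[0,1]$, and that no $\gamma_j$ or $Y_j$ depends on the last coordinate. If every $\mathscr P_j$ is admissible or a Slater set, then a TSDRNE exists.*

*Proof.* Recall that $\Gamma(\xi)\subset\mathrm{NE}(x^*,\xi)$. Assertion (a) follows from Lemmas 2.7 and 2.8, and (b) from Lemma 2.7 and Proposition 2.11.

For (c), take $b$ constant and use a discretization $\pi_k(\xi',s)=(\pi_k'\xi',0)$ with $|\pi_k'\xi'-\xi'|\le1/k$. The $y^k$ are then uniformly bounded functions of $\xi'$. Along a subsequence, $x^k\to x^*$ and the closures of the graphs of $y^k$ converge in the Hausdorff metric to a compact set $K\subset\Xi'\times V$. Its sections satisfy
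$$
\Gamma(\xi',s)\subset K(\xi')\subset\mathrm{NE}(x^*,(\xi',s)).
$$

Take $y^*$ from Proposition 2.11. Choose Borel selections $e_1,e_2,\dots$ of $K$ whose values are dense in every $K(\xi')$. Choose disjoint countable dense sets $T_i\subset[0,1]$ such that $\Xi'\times T_i$ is null for the reference measure of every admissible player. This is possible because only countably many values of $s$ carry positive mass. Redefine $y^*(\xi',s):=e_i(\xi')$ for $s\in T_i$. The second-stage condition still holds, and the costs of the admissible players do not change.

The graph of $y^*$ is now a dense subset of $\{(\xi',s,y):(\xi',y)\in K\}$. As functions on $\Xi$, therefore, $y^k$ and $y^*$ have graphs whose Hausdorff distance tends to zero. By uniform continuity, the same holds for
$$
\xi\mapsto q_j(u^k,x^k_{-j},y^k(\xi),\pi_k\xi)\qquad\text{and}\qquad\xi\mapsto q_j(u,x^*_{-j},y^*(\xi),\xi)
$$
whenever $u^k\to u$ in $X_j$. For a Slater set, Lemma 2.6 shows that the worst-case expectations converge. Apply this with $u^k=x_j^k$ and with $u^k=u$, and pass to the limit in the equilibrium inequality of the discretized game. This gives (1) with $\varepsilon=0$. □

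## 3 Necessity of the conditions on the ambiguity sets

In the games below, unspecified strategy sets are singletons, unspecified costs are zero, and unspecified ambiguity sets are arbitrary. All costs are bounded, and Assumption 2.2 holds.

**Proposition 3.1.** *If $\mathscr P_1$ is not monotone continuous, there is a two-player game with unique second-stage equilibria that has no $\varepsilon$-TSDRNE for small $\varepsilon$.*

*Proof.* Take $A_k\downarrow\emptyset$ with $\rho_1(1_{A_k})\ge c>0$, and put $a(\xi):=1/\min\{k\ge1:\xi\notin A_k\}$. Let $X_1=Y_2=[0,1]$ and
$$
\theta_1=-\tfrac c2x_1,\qquad\gamma_1=x_1y_2,\qquad\gamma_2=\tfrac12a(\xi)y_2^2-[x_1-\tfrac12]_+y_2.
$$
The second-stage equilibrium is $y_2(\xi)=\min\{1,[x_1-\frac12]_+/a(\xi)\}$.

If $x_1\le\frac12$, then $y_2\equiv0$, and player 1 gains at least $c/4$ by moving to $1$. If $x_1>\frac12$, then $y_2=1$ on $A_k$ for large $k$. The cost of player 1 is then at least $cx_1/2>c/4$, whereas moving to $0$ costs nothing. □

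**Proposition 3.2.** *Let $\Xi$ be compact and infinite, and let $\mathscr P_1$ be a Slater set. There is a continuous two-player game that has no $\varepsilon$-TSDRNE for small $\varepsilon$.*

*Proof.* Since $D$ is convex and bounded, there is $c>0$ with $(1-c)P_0+c\delta_\xi\in\mathscr P_1$ for all $\xi$. Take distinct points $\xi_k\ne\xi_0$ with $\xi_k\to\xi_0$. By Tietze's theorem, there is a continuous function $h$ with $h(\xi_k)=(-1)^k|\xi_k-\xi_0|$. Player 1 chooses $u\in\mathbb R^2_+$ with $u_1+u_2\le1$, and $Y_2=[-1,1]$. Let
$$
\begin{gathered}
\theta_1=-\tfrac c4(u_1+u_2),\qquad\gamma_1=u_1[y_2]_++u_2[-y_2]_+,\\
\gamma_2=|\xi-\xi_0|^2|y_2|-[u_1+u_2-\tfrac12]_+h(\xi)y_2.
\end{gathered}
$$

If $u_1+u_2\le\frac12$, then $y_2(\xi)=0$ for all $\xi\ne\xi_0$. Hence one of $[y_2]_+$ and $[-y_2]_+$ vanishes identically. The corresponding unit vector costs player 1 exactly $-c/4$, while the current cost is at least $-c/8$.

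If $u_1+u_2>\frac12$, then $y_2(\xi_k)=(-1)^k$ for large $k$. The current cost is at least
$$
c\max(u_1,u_2)-\tfrac c4(u_1+u_2)\ge\tfrac c4(u_1+u_2)>\tfrac c8,
$$
while $u=0$ costs nothing. In both cases player 1 can gain at least $c/8$. □

**Remark 3.1.** *Slater sets are weakly compact, and the strategy sets above are constant. With $\mathscr P_2=\mathscr P_1$, this game satisfies all of [14, Assumption 2.2]. Hence [14, Theorem 2.6] does not hold for infinite $\Xi$ without further hypotheses.*

The next result shows that monotone continuity alone does not give exact equilibria.

**Proposition 3.3.** *Let $\mathscr P_1=\mathscr P_2$ be a spectral set whose spectrum is not flat. There is a three-player game without a TSDRNE. If $\Xi=[0,1]$ and $\nu$ is Lebesgue measure, the game can be chosen continuous.*

*Proof.* An atomless probability measure on $\Xi$ is carried to Lebesgue measure on $[0,1]$ by a Borel isomorphism [19, Theorem 17.41]. It therefore suffices to treat the latter case.

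Put $\Sigma(s):=\int_0^s\sigma$. For $f$ with values in $[0,1]$, (2) becomes
$$
\rho(f)=1-\int_0^1\Sigma(F_f(t))\,dt. \tag{9}
$$
Let $A$ be the set of points at which $\sigma$ takes a value that it takes nowhere else. The complement of $A$ is a countable union of intervals on which $\sigma$ is constant. Since $\sigma$ is not flat, $A$ has positive measure. For $s\in A$ and $\delta\ne0$ with $s\pm\delta\in[0,1]$,
$$
\Sigma(s-\delta)+\Sigma(s+\delta)>2\Sigma(s). \tag{10}
$$

Choose $\beta\in(0,1)$ such that $A\cap(0,\frac{1+\beta}2)$ has positive measure. For $y,\xi\in[0,1]$, define
$$
h_1(y,\xi):=\big[y\xi+(1-y)\min(1,\xi/\beta)-\min(y,1-y)\big]_+,\qquad h_2(y,\xi):=h_1(1-y,\xi).
$$
These functions are continuous with values in $[0,1]$. For $y\colon[0,1]\to[0,1]$, put
$$
\Phi(y):=\sum_{i=1}^2\rho\big(h_i(y(\cdot),\cdot)\big),\qquad v:=2-2\int_0^1\Sigma\Big(\frac{1+\beta}2t\Big)dt.
$$

We first show that $\Phi(y)<v$ for every Borel $y$. Rounding $y$ to a nearest point of $\{0,1\}$ decreases neither $h_1$ nor $h_2$, so we may assume that $y$ takes values in $\{0,1\}$. For $t\in(0,1)$, the distribution functions $F_i$ of $h_i(y(\cdot),\cdot)$ satisfy
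$$
F_1(t)+F_2(t)=(1+\beta)t,\qquad F_1(t)-F_2(t)=\int_{\beta t}^t(2y(\xi)-1)\,d\xi.
$$
The difference is Lipschitz, and its derivative has modulus at least $1-\beta$ almost everywhere. A Lipschitz function has zero derivative almost everywhere on its zero set, so $F_1\ne F_2$ almost everywhere. By convexity, $\Sigma(F_1(t))+\Sigma(F_2(t))\ge2\Sigma(\frac{1+\beta}2t)$. By (10), this inequality is strict on a set of positive measure. Now (9) gives $\Phi(y)<v$.

Next, let $a_\omega(\xi)$ be the projection of $\omega\sin(\omega\xi)$ onto $[0,1]$. As $\omega\to\infty$, the law of $(a_\omega(\xi),\xi)$ converges weakly to $\frac12(\delta_0+\delta_1)\otimes\nu$. Both distribution functions then converge to $\frac{1+\beta}2t$ on $(0,1)$, and so $\Phi(a_\omega)\to v$. Hence there is a continuous function $\omega\colon(0,\infty)\to(0,\infty)$, growing fast enough near zero, such that
$$
v-\Phi(a_{\omega(s)})<s\qquad\forall s>0. \tag{11}
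$$

Let $X_1=X_2=Y_3=[0,1]$, and write $s:=v-x_1-x_2$. Define
$$
\theta_i=\tfrac12x_i^2,\quad\gamma_i=(1-x_i)h_i(y_3,\xi)\quad(i=1,2),\qquad
\gamma_3=\begin{cases}s\,(y_3-a_{\omega(s)}(\xi))^2&\text{if }s>0,\\0&\text{if }s\le0.\end{cases}
$$
The game is continuous because $0\le\gamma_3\le[s]_+$. In a TSDRNE, first-stage optimality gives $x_i=\rho(h_i(y_3(\cdot),\cdot))$ for $i=1,2$. Thus $s=v-\Phi(y_3)>0$. The second stage then forces $y_3=a_{\omega(s)}$, which contradicts (11). □

We say that $\mathscr P$ *guarantees equilibria* if every game that satisfies Assumption 2.2, and in which all players use $\mathscr P$, has a TSDRNE. It *guarantees approximate equilibria* if every such game has an $\varepsilon$-TSDRNE for every $\varepsilon>0$.

**Theorem 3.4.**

(a) *An ambiguity set guarantees approximate equilibria if and only if it is monotone continuous.*

(b) *A divergence set guarantees equilibria if and only if it is monotone continuous.*

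(c) *A spectral set guarantees equilibria if and only if its spectrum is flat.*

(d) *Let $\varphi\colon\mathbb R_+\to[0,\infty]$ be convex, lower semicontinuous, and finite near $1$, with $\varphi(1)=0$. Let $r>0$, and let $\nu$ be a probability measure that is not finitely supported. The ball $\{P\ll\nu:\int\varphi(dP/d\nu)\,d\nu\le r\}$ guarantees equilibria if and only if $\varphi(z)/z\to\infty$ as $z\to\infty$.*

*Proof.* Assertions (a)–(c) follow from Theorem 2.12 and Propositions 3.1 and 3.3. The 'if' part of (d) follows from (b).

If $\varphi$ is not superlinear, convexity gives $\varphi(z)\le Lz$ on $[1,\infty)$ for some $L$. Take sets $B_k$ with $0<\nu(B_k)\to0$, and put $z_k:=1-c+c1_{B_k}/\nu(B_k)$. For a small fixed $c>0$ and all large $k$,
$$
\int\varphi(z_k)\,d\nu\le\varphi(1-c)+L(c+\nu(B_k))\le r.
$$
These densities are not uniformly integrable. By Lemma 2.4-(b) with $b=1$, the ball is not monotone continuous, and (b) applies. □

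For example, a spectrum proportional to the Cantor function guarantees equilibria, whereas the linear spectrum $\sigma(s)=2s$ does not.

## 4 Application to Cournot–Nash competition

Firm $j$ installs a capacity $x_j\ge0$ at cost $\theta_j(x_j)$. After observing $\xi$, it supplies $y_j\in[0,x_j]$ at cost $H_j(y_j,\xi)$ and sells at the price $p_j(y,\xi)$. Thus $V=\mathbb R^N_+$ and $\gamma_j=H_j(y_j,\xi)-p_j(y,\xi)y_j$.

The model in [14, Section 4] has finitely many scenarios and a common, twice differentiable inverse demand subject to a curvature condition. We allow general distributions, differentiated products, and nonsmooth demand.

**Assumption 4.1.** *The following hold for all $j$:*

(a) *$\theta_j$ is convex and continuous; $p_j$ and $H_j$ are Borel in $\xi$ and continuous in the outputs; $\gamma_j$ is convex in $y_j$; and $H_j(y_j,\xi)\ge H_j(0,\xi)$;*

(b) *for every $R>0$, the function $b_R:=\max_i\max_{y\in[0,R]^N}|\gamma_i(y,\cdot)|$ satisfies $\rho_j([b_R-M]_+)\to0$ as $M\to\infty$;*

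(c) *there are $P_j\in\mathscr P_j$ and a function $\bar p_j\ge0$ with $p_j(y,\xi)\le\bar p_j(\xi)$ and $\mathbb E_{P_j}[\bar p_j]<\lim_{u\to\infty}\theta_j(u)/u$.*

**Theorem 4.2.** *Suppose that Assumption 4.1 holds and every $\mathscr P_j$ is admissible. Then the Cournot–Nash competition has a TSDRNE.*

*Proof.* As in [14, Theorem 4.6], we first bound the capacities. Whatever the rivals do, the worst-case cost of capacity $u$ is at least
$$
\theta_j(u)+\mathbb E_{P_j}[H_j(0,\cdot)]-u\,\mathbb E_{P_j}[\bar p_j],
$$
which tends to infinity with $u$. The cost of zero capacity is the finite constant $\theta_j(0)+\rho_j(H_j(0,\cdot))$. Hence there is $R$ such that, for every firm, each capacity above $R$ is worse than zero.

The game with $X_j=[0,R]$ satisfies Assumption 2.2 and has a TSDRNE by Theorem 2.12-(b). By the choice of $R$, this is also a TSDRNE of the original game. □

For an example, take two firms with $H_j=0$, strictly convex quadratic $\theta_j$, $\Xi=[1,2]$, and the kinked inverse demand
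$$
p(y,\xi)=\min\{4\xi-(y_1+y_2),\ 8\xi-3(y_1+y_2)\}.
$$
At the kink, the left and right marginal profits of firm $j$ are $2\xi-y_j$ and $2\xi-3y_j$. If both capacities are at least $4\xi/3$, every split of the output $2\xi$ with $y_1,y_2\ge2\xi/3$ is therefore a second-stage equilibrium. Results that require uniqueness do not apply here. Theorem 4.2 gives a TSDRNE for arbitrary KL balls.

## 5 Conclusion

With infinitely many scenarios, weak compactness of the ambiguity sets does not ensure a two-stage distributionally robust Nash equilibrium. Over the games satisfying Assumption 2.2, we characterized all ambiguity sets that guarantee approximate equilibria, and all divergence sets and spectral sets that guarantee exact ones. For admissible sets, we also showed that cluster points of the first-stage equilibria of discretized games extend to exact equilibria.

Two questions remain open. First, we have not characterized the guarantee of exact equilibria among all ambiguity sets. Second, the general necessity result, Proposition 3.1, uses data that are only Borel in the scenario. We do not know whether every weakly compact set that is not monotone continuous admits a continuous counterexample, as the Slater sets of Proposition 3.2 do.
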